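# Deterministic Adaptive Column Preconditioning for the Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a symmetric $n\times n$ matrix $A\succeq I$, Monteiro, O'Neal and Nemirovski gave an adaptively preconditioned conjugate gradient (CG) algorithm which finds an $\epsilon$-solution of $Ax=b$ in $\mathcal O(\log\det A+\sqrt n\log\epsilon^{-1})$ steps. We show that, if individual entries of $A$ can be read, the determinant can be moved out of the iteration count and into a deterministic setup phase. Let $m$ be the number of nonzeros of $A$, let $d\le\max\{1,\log\det A\}$ be its effective dimension, and let $\omega>2$ be a feasible exponent for matrix multiplication. In exact arithmetic the setup takes $\mathcal O(n+\min\{n,\sqrt{md}\}\,d^{\omega-1})$ flops. After it, $\mathcal O(\log\epsilon^{-1})$ iterations of $\mathcal O(m+d^2)$ flops each suffice. If $\log\det A\le m^c$ for a fixed $c<1/(2\omega-1)$, the total cost can be reduced to $\mathcal O(m(1+\log\epsilon^{-1}/\log m))$, which is linear for inverse polynomial $\epsilon$. Starting from the origin, the method can also find an $\epsilon$-solution after reading only $\mathcal O(n\min\{n,d/\sqrt\epsilon\})$ entries. For dense matrices and small $\epsilon$, this count is optimal up to a constant factor, even among randomized algorithms.

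**Keywords:** Conjugate gradient algorithm, adaptive preconditioning, Nyström approximation, spectral sparsification, deterministic algorithms, sparse matrices.

**AMS subject classifications:** 65F08, 65F10, 65F50, 68Q25.

## 1 Introduction

We consider the system $Ax=b$, where $A$ is a real symmetric $n\times n$ matrix with $A\succeq I$ and at most $m$ nonzero entries. A direct method solves it at a cost which does not depend on the spectrum, but which in general far exceeds $m$. The conjugate gradient (CG) method spends only $\mathcal O(m)$ flops per iteration, but large eigenvalues may force it to take many iterations.

Monteiro, O'Neal and Nemirovski [14] charge the large eigenvalues to the determinant. Their deterministic algorithm applies a rank-one update to the preconditioner whenever it meets a direction of high curvature. Their Theorem 4.1 bounds the number of steps by $\mathcal O(\log\det A+\sqrt n\log\epsilon^{-1})$. Every step multiplies a vector by $A$, so the resulting bound on the work contains the product $m\log\det A$.

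In this paper we remove that product, keeping the hypothesis $A\succeq I$ and using no randomness. Unlike [14], we read individual entries of $A$. Our bounds are stated in terms of the *effective dimension*

$$d:=\max\{1,\ \operatorname{tr}(I-A^{-1})\}. \tag{1}$$

Since $1-\lambda^{-1}\le\min\{1,\log\lambda\}$, we have $d\le n$ and $d\le\max\{1,\log\det A\}$. We prove the following in exact arithmetic, with $\omega$ as in Subsection 1.1.

1. After a setup of $\mathcal O(n+\min\{n,\sqrt{md}\}\,d^{\omega-1})\le\mathcal O(m+d^{2\omega-1})$ flops, the preconditioned CG (PCG) method needs $\mathcal O(\log\epsilon^{-1})$ iterations of $\mathcal O(m+d^2)$ flops each.

2. If $d\le m^c$ for a fixed $c<1/(2\omega-1)$, the whole computation can be done in $\mathcal O(m(1+\log\epsilon^{-1}/\log m))$ flops. For inverse polynomial $\epsilon$ this means a constant number of iterations and $\mathcal O(m)$ flops. Classical multiplication allows any $c<1/5$, and the algorithms of [16, 17] allow any $c<2/7$. When $m=n^2$, the latter algorithms allow $d\le n^{c}$ for any fixed $c<4/5$.

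3. From the starting point $x_0=0$, an $\epsilon$-solution can be computed from $\mathcal O(n\min\{n,d/\sqrt\epsilon\})$ entries of $A$. A matching lower bound holds for dense matrices and small $\epsilon$.

These bounds hide no logarithmic factors and do not involve the condition number.

Several other results already improve on [14]. The matrix $A$ has at most $2d$ eigenvalues above $2$, so by the analysis of Axelsson and Lindskog [1], plain CG takes $\mathcal O(d+\log\epsilon^{-1})$ iterations in exact arithmetic. The work bound still contains $md$. For methods restricted to matrix-vector products, lower bounds linear in the number of outlying singular values are known [8].

With randomization and access to entries, Dereziński, Musco and Yang [9, Theorems 1.2 and 3.1] obtain the cost $m\log^3\epsilon^{-1}+d^\omega$, up to factors polylogarithmic in $n$ and the condition number. Dereziński and Sidford [10] treat a wider class of dense matrices, again with randomization and polylogarithmic factors. In the range of statement 2, our bound is smaller than these and is deterministic. For large $d$, the term $d^\omega$ of [9] is better than our setup cost.

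Our preconditioner is of Nyström type (see e.g. [12]). Musco and Musco [15] construct a Nyström approximation of a matrix with effective dimension $r$ by randomly sampling $\mathcal O(nr\log r)$ entries. We construct one deterministically from $\mathcal O(nr)$ entries. This closes the logarithmic gap to the lower bound of Fernandez, Woodruff and Yasuda [11]. The closest deterministic result known to us is due to Bhattacharjee et al. [4]. They approximate a positive semidefinite matrix with entries in $[-1,1]$ to spectral error $\theta n$ from $\mathcal O(n/\theta^2)$ nonadaptive reads. Theorem 2.4 below, applied to that matrix divided by $\theta n/2$, does so with $\mathcal O(n/\theta)$ adaptive reads.

The selection of columns builds on the barrier method of Batson, Spielman and Srivastava [2], whose extension to regularized approximation is due to Cohen, Nelson and Woodruff [7]. More precisely, we apply the method of conditional expectations to a form of the randomized one-pass barrier rule of Cohen, Musco and Pachocki [6]. We then apply it block by block, in the merge-and-reduce pattern which goes back to Bentley and Saxe [3]. Two further estimates drive the bounds above. Lemma 2.3 shows that the blockwise reductions hardly increase the effective dimension of the whole matrix. Lemma 3.1 shows that a sparse matrix needs preconditioning on only $\mathcal O(\sqrt{md})$ coordinates to reach a constant condition number.

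Subsection 1.1 fixes the notation and the model of computation. Section 2 develops the selection procedure, and Section 3 turns it into a preconditioner. Section 4 contains the main algorithm, its complexity and the lower bound. Section 5 discusses an extension and some limitations.

### 1.1 Terminology and Notation

Let $x_*=A^{-1}b$ and $\Phi_A(x)=\frac12(x-x_*)^TA(x-x_*)$. As in [14], a point $x$ is an *$\epsilon$-solution* for the starting point $x_0$ if $\Phi_A(x)\le\epsilon\Phi_A(x_0)$.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_*$ for the nuclear norm. The submatrix of $K$ with rows in $C$ and columns in $S$ is $K_{CS}$, and $K_{\cdot S}$ consists of the columns in $S$. For $G\succeq0$ we set

$$\varphi(G):=\operatorname{tr}\,G(G+I)^{-1}=\operatorname{tr}\big(I-(G+I)^{-1}\big).$$

The function $\varphi$ is concave, its gradient is $(G+I)^{-2}$, and $\varphi(VV^T)=\varphi(V^TV)$. Throughout, $N:=A-I\succeq0$. Comparing eigenvalues gives

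$$\varphi(N/\tau)\le\varphi(N)/\tau\le d/\tau\qquad(0<\tau\le1). \tag{2}$$

A *flop* is an exact arithmetic operation, square root or comparison. An entry of $A$ can be read at unit cost. We are given integers $m_i\in[1,n]$ such that row $i$ of $A$ has at most $m_i$ nonzeros, and we put $m=\sum_im_i$. Sparse storage supplies the exact counts, and $m_i=n$ is always permitted. Neither $d$ nor $\det A$ is given.

We fix $\omega\in(2,3]$ such that two $\ell\times\ell$ matrices can be multiplied in $\mathcal O(\ell^\omega)$ flops. A positive definite matrix can then be inverted within the same bound [5]. Every $\omega>9/4$ is feasible [16, 17], a fact which we use only to quote numerical exponents.

## 2 Deterministic Column Selection

This section shows how to approximate a positive semidefinite matrix $K$ by $\mathcal O(\varphi(K))$ of its columns while reading few entries. Subsection 2.1 treats a block which is small enough to be read in full. Subsection 2.2 combines the blocks.

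### 2.1 Reweighting a Single Block

Let vectors $a_1,\dots,a_\ell$ and a number $\eta\in(0,1/2]$ be given. Put $H=\sum_ia_ia_i^T$ and $u_i=(H+I)^{-1/2}a_i$, so that

$$\sum_iu_iu_i^T\preceq I,\qquad\sum_i\|u_i\|^2=\varphi(H). \tag{3}$$

We will choose factors $z_1,\dots,z_\ell\ge0$ in this order. Once $z_1,\dots,z_t$ are chosen, we define two barrier matrices and a potential by

$$X_t^\pm:=\eta I+\sum_{i\le t}\big(\eta\pm(1-z_i)\big)u_iu_i^T,$$

$$\begin{aligned}\Psi_t:={}&\sum_{i\le t}z_i\|u_i\|^2+\sum_{i>t}\|u_i\|^2+\frac{\eta^3}4\,\big|\{i\le t:z_i>0\}\big|\\&+\frac{\eta^2}2\sum_{i>t}u_i^T\big[(X_t^+)^{-1}+(X_t^-)^{-1}\big]u_i.\end{aligned} \tag{4}$$

**Algorithm REDUCE**

**Start:** Given the Gram matrix of $a_1,\dots,a_\ell$ and $\eta\in(0,1/2]$.

**For** $t=1,\dots,\ell$ **do**

1. Set $\alpha^\pm=u_t^T(X_{t-1}^\pm)^{-1}u_t$ and $p=2(\alpha^++\alpha^-)/\eta$.
2. **If** $p=0$, set $z_t=0$. **If** $p\ge1$, set $z_t=1$.
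3. **If** $0<p<1$, let $z_t\in\{0,1/p\}$ be a value which minimizes $\Psi_t$.

end (for).

**Lemma 2.1** *All matrices $X_t^\pm$ considered by Algorithm REDUCE are positive definite. Moreover, with $\Delta:=\sum_i(z_i-1)u_iu_i^T$:*

*(a) $\|\Delta\|\le2\eta$;*

*(b) $\operatorname{tr}\Delta\le\eta\,\varphi(H)$;*

*(c) at most $6\eta^{-3}\varphi(H)$ of the factors $z_i$ are nonzero.*

**Proof:** We show by induction that $X_t^\pm\succ0$ and $\Psi_t\le\Psi_{t-1}$. In passing from $t-1$ to $t$, the last sum in (4) loses its term $i=t$. That term contributed

$$\tfrac12\eta^2(\alpha^++\alpha^-)=\tfrac14\eta^3p. \tag{5}$$

If $p=0$, then $u_t=0$ and nothing changes. If $p\ge1$, both barrier matrices grow by $\eta u_tu_t^T$, so their inverses decrease. The first two sums in (4) keep their total, and the counting term grows by $\eta^3/4$, which is at most (5).

Now let $0<p<1$. For the analysis only, let $z_t$ equal $1/p$ with probability $p$ and $0$ otherwise. Fix one of the two signs, drop it from the notation, and put $\sigma=\eta\pm(1-z_t)$. Then

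$$\mathbb E\sigma=\eta,\qquad\mathbb E\sigma^2=\eta^2+p^{-1}-1\le p^{-1},\qquad\sigma\ge-p^{-1}.$$

Since $\alpha/p\le\eta/2$, both outcomes satisfy $1+\sigma\alpha\ge1/2$. Hence $X_t=X_{t-1}+\sigma u_tu_t^T\succ0$ in both cases, and

$$X_t^{-1}=X_{t-1}^{-1}-\gamma_tX_{t-1}^{-1}u_tu_t^TX_{t-1}^{-1},\qquad\gamma_t:=\frac{\sigma}{1+\sigma\alpha}. \tag{6}$$

We have $\gamma_t=\sigma-\sigma^2\alpha/(1+\sigma\alpha)\ge\sigma-2\alpha\sigma^2$. Therefore $\mathbb E\gamma_t\ge\eta-2\alpha/p\ge0$, and $\mathbb E X_t^{-1}\preceq X_{t-1}^{-1}$ for both signs.

Because $\mathbb Ez_t=1$, the first two sums in (4) keep their total in expectation. The expected growth of the counting term equals (5). Thus $\mathbb E\Psi_t\le\Psi_{t-1}$, and the value chosen in step 3 satisfies $\Psi_t\le\Psi_{t-1}$. This completes the induction.

Statement (a) follows from (3) and $X_\ell^\pm=\eta I+\eta\sum_iu_iu_i^T\mp\Delta\succ0$. By (3) we also have $\Psi_0=(1+\eta)\varphi(H)$. Hence

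$$\sum_iz_i\|u_i\|^2+\frac{\eta^3}4\,|\{i:z_i>0\}|=\Psi_\ell\le(1+\eta)\varphi(H),$$

which gives (b) and (c). ∎

The order of the vectors is fixed in advance. The updates (6) can therefore be delayed and performed together, as in recursive Gaussian elimination [5].

**Lemma 2.2** *Given the Gram matrix $\Gamma=[a_i^Ta_j]$, Algorithm REDUCE can be carried out in $\mathcal O(\ell^\omega)$ flops.*

**Proof:** For each sign, let $P_t=[u_i^TX_t^{-1}u_j]_{i,j}$, and let $y_t\in\mathbb R^\ell$ be column $t$ of $P_{t-1}$. The matrix $P_0=\eta^{-1}(I-(\Gamma+I)^{-1})$ costs $\mathcal O(\ell^\omega)$ flops. By (6), $P_t=P_{t-1}-\gamma_ty_ty_t^T$, and so

$$y_t=P_0e_t-\sum_{i<t}\gamma_i(y_i)_t\,y_i. \tag{7}$$

We have $\alpha=(y_t)_t$, and step $t$ changes $\sum_{i>t}u_i^TX^{-1}u_i$ by $-\gamma_t\sum_{i>t}(y_t)_i^2$. Once the two vectors $y_t^\pm$ are known, $z_t$ is therefore determined in $\mathcal O(\ell)$ flops.

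Pad with zero vectors so that $\ell$ is a power of two, and process the index interval recursively. On entering an interval, we hold for each of its indices $t$ the right side of (7), with the sum restricted to indices preceding the interval. For an interval of length one this is $y_t$.

For an interval of length $2h$, first process its left half. Then subtract the contributions of the left half from the $h$ columns of the right half, and process the right half. For each sign, the subtraction is one product of an $\ell\times h$ matrix and an $h\times h$ matrix, which costs $\mathcal O(\ell h^{\omega-1})$ flops. There are $\ell/(2h)$ intervals of length $2h$. Summing $\mathcal O(\ell^2h^{\omega-2})$ over $h=1,2,4,\dots,\ell/2$ gives $\mathcal O(\ell^\omega)$, since $\omega>2$. ∎

### 2.2 The Adaptive Selection Procedure

Let $K\succeq0$ be an $s\times s$ matrix. For the analysis, write $K=V^TV$, where $V$ is square with columns $v_1,\dots,v_s$. For a vector of weights $w\ge0$, put $G(w)=\sum_iw_iv_iv_i^T$.

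A *sweep* with accuracy $\eta$ and block size $B$ transforms $w\ne0$ as follows. Split the support of $w$ into $q=\lceil|\operatorname{supp}w|/B\rceil$ blocks of at most $B$ indices. In each block, apply REDUCE to the vectors $a_i=\sqrt{qw_i}\,v_i$, and replace $w_i$ by $w_i'=z_iw_i$. A sweep leaves $w=0$ unchanged.

The Gram matrix of a block has entries $q\sqrt{w_iw_j}\,K_{ij}$. By Lemma 2.2, a sweep reads at most $B\,|\operatorname{supp}w|$ entries of $K$ and takes $\mathcal O(B^{\omega-1}|\operatorname{supp}w|)$ flops.

A spectral bound on $G(w')-G(w)$ does not by itself control $\varphi(G(w'))$, because a small error may be spread over many dimensions. Part (c) of the next lemma supplies this control.

**Lemma 2.3** *Let a sweep with accuracy $\eta\in(0,1/2]$ and $q$ blocks transform $w$ into $w'$. Put $G=G(w)$ and $G'=G(w')$. Then:*

*(a) $G'+I\succeq(1-2\eta)(G+I)$;*

*(b) $|\operatorname{supp}w'|\le6q\eta^{-3}\varphi(G)$;*

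*(c) $\varphi(G')\le(1+7\eta)\varphi(G)$.*

**Proof:** For a block $\beta$, let $H_\beta=q\sum_{i\in\beta}w_iv_iv_i^T$, and define $H_\beta'$ in the same way from $w'$. Then $G$ and $G'$ are the averages of the $H_\beta$ and the $H'_\beta$, respectively. By concavity,

$$\frac1q\sum_\beta\varphi(H_\beta)\le\varphi(G). \tag{8}$$

Together with Lemma 2.1(c), this proves (b).

Fix a block and omit its index. With $R=(H+I)^{1/2}$ and $\Delta$ as in Lemma 2.1, we have $H'-H=R\Delta R$. Hence $H'+I\succeq(1-2\eta)(H+I)$, and averaging over the blocks proves (a).

For (c), let $E=(G+I)^{-2}$, so that $0\prec E\preceq I$. Parts (a) and (b) of Lemma 2.1 give

$$\operatorname{tr}E(H'-H)=\operatorname{tr}\Delta+\operatorname{tr}\big[(RER-I)\Delta\big]\le\eta\,\varphi(H)+2\eta\,\|RER-I\|_*.$$

The symmetric matrices $RER$ and $E^{1/2}R^2E^{1/2}=E^{1/2}HE^{1/2}+E$ have the same eigenvalues. Therefore

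$$\|RER-I\|_*=\|E^{1/2}HE^{1/2}-(I-E)\|_*\le\operatorname{tr}EH+\operatorname{tr}(I-E).$$

Averaging over the blocks and using (8), we obtain

$$\operatorname{tr}E(G'-G)\le\eta\,\varphi(G)+2\eta\big[\operatorname{tr}EG+\operatorname{tr}(I-E)\big].$$

An eigenvalue $\lambda$ of $G$ contributes $\lambda(3+\lambda)/(1+\lambda)^2\le3\lambda/(1+\lambda)$ to the bracket. The right side is thus at most $7\eta\varphi(G)$. Finally, concavity gives $\varphi(G')\le\varphi(G)+\operatorname{tr}E(G'-G)$. ∎

The proper block size depends on $\varphi(K)$, which is unknown. The following procedure keeps an estimate $\rho$ of it, and doubles $\rho$ whenever a sweep fails to halve the support.

**Algorithm SELECT**

**Start:** Given access to the entries of an $s\times s$ matrix $K\succeq0$.

1. Set $\rho=1$.
2. Set $w=(1,\dots,1)$.
3. **For** $j=1,2,\dots$ **do**
   - (a) Set $\eta_j=1/(20j^2)$ and $B_j=48\rho\,\eta_j^{-3}$.
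   - (b) **If** $|\operatorname{supp}w|\le B_j$, perform a sweep with accuracy $1/20$ and block size $B_j$, and go to step 4.
   - (c) Perform a sweep with accuracy $\eta_j$ and block size $B_j$.
   - (d) **If** more than half of the support survived, set $\rho=2\rho$ and go to step 2.

   end (for).
4. Return $S=\operatorname{supp}w$ and $D=\operatorname{diag}(w_i:i\in S)$.

**Theorem 2.4** *Let $r=\max\{1,\varphi(K)\}$. Algorithm SELECT reads $\mathcal O(sr)$ entries of $K$ and takes $\mathcal O(sr^{\omega-1})$ flops. Its output satisfies $|S|=\mathcal O(r)$ and*

$$0\ \preceq\ K-K_{\cdot S}\,(K_{SS}+D^{-1})^{-1}K_{\cdot S}^T\ \preceq\ 2I. \tag{9}$$

**Proof:** We have $\sum_j\eta_j<1/12$ and $e^{7/12}<2$. By Lemma 2.3(c), the inequality $\varphi(G(w))\le2\varphi(K)$ therefore holds before every sweep, whatever the value of $\rho$.

Suppose that $\rho\ge\varphi(K)$, and let $s_j>B_j$ be the size of the support before step 3(c). That sweep has $q\le2s_j/B_j$ blocks. By Lemma 2.3(b), the new support has size at most

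$$6\cdot\frac{2s_j}{B_j}\cdot\eta_j^{-3}\cdot2\rho=\frac{s_j}2.$$

Hence $\rho$ is not doubled again, and the algorithm stops with $\rho\le2r$. The final sweep has at most one block and constant accuracy, so $|S|=\mathcal O(r)$ by Lemma 2.3(b).

For every value of $\rho$, the support at the start of round $j$ has size at most $2^{1-j}s$, and $B_j=\mathcal O(\rho j^6)$. The numbers of entries and flops spent on this value of $\rho$ are therefore of order

$$\sum_j2^{-j}s\rho j^6=\mathcal O(s\rho)\qquad\text{and}\qquad\sum_j2^{-j}s(\rho j^6)^{\omega-1}=\mathcal O(s\rho^{\omega-1}).$$

Summing over $\rho=1,2,4,\dots$ gives the stated costs.

Let $\widehat G=V_{\cdot S}DV_{\cdot S}^T$ be the final value of $G(w)$. Since $2(1/12+1/20)<1/2$, Lemma 2.3(a) gives $\widehat G+I\succeq\frac12(VV^T+I)$. By the Woodbury identity, the matrix in (9) equals $V^T(\widehat G+I)^{-1}V$. It is thus positive semidefinite and bounded above by $2V^T(VV^T+I)^{-1}V\preceq2I$. ∎

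## 3 The Column Preconditioner

Applying SELECT to all of $N$ would lead to a cost of order $nd^{\omega-1}$. For a very sparse matrix this is no better than the $md$ flops of plain CG. Subsection 3.1 shows that a small principal submatrix is enough, and Subsection 3.2 builds the preconditioner from it.

### 3.1 The Core of a Sparse Matrix

**Definition 1** For $\tau\in(0,1]$, the *$\tau$-core* of $A$ is the set $C=\{i:m_iN_{ii}>\tau\}$.

The core is found from the diagonal of $A$ in $\mathcal O(n)$ flops. The bound on its size below is a spectral analogue of the Caro–Wei bound for independent sets in graphs.

**Lemma 3.1** *Let $A\succeq I$, let $C$ be its $\tau$-core, and let $T$ be the complement of $C$. Then $N_{TT}\preceq\tau I$ and $|C|\le\sqrt{2md/\tau}$.*

**Proof:** Let $P\succeq0$ have at most $m_i$ nonzeros in row $i$. Since $|P_{ij}|\le\sqrt{P_{ii}P_{jj}}$, every vector $x$ satisfies

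$$x^TPx\le\sum_{(i,j):\,P_{ij}\ne0}\frac{P_{ii}x_i^2+P_{jj}x_j^2}2\le\sum_im_iP_{ii}x_i^2. \tag{10}$$

Taking $P=N_{TT}$ proves the first claim.

For the second, let $F$ be diagonal, with $F_{ii}=\sqrt{\tau/(m_iN_{ii})}$ for $i\in C$ and $F_{ii}=0$ otherwise. Take $P=FNF/\tau$. Then $P_{ii}=1/m_i$ on $C$ and $P_{ii}=0$ on $T$, so $P\preceq I$ by (10).

The matrix $P$ has the same eigenvalues as $N^{1/2}F^2N^{1/2}/\tau$, and this matrix is at most $N/\tau$ because $F^2\preceq I$. Using (2), we get

$$\sum_{i\in C}\frac1{m_i}=\operatorname{tr}P\le\sum_j\min\Big\{1,\frac{\lambda_j(N)}\tau\Big\}\le2\varphi(N/\tau)\le\frac{2d}\tau.$$

The Cauchy–Schwarz inequality now gives $|C|^2\le\big(\sum_{i\in C}m_i\big)\big(\sum_{i\in C}m_i^{-1}\big)\le2md/\tau$. ∎

### 3.2 Construction of the Preconditioner

For $\delta\in(0,1/2]$, define

$$n_\delta:=\min\{n,\sqrt{md}/\delta\},\qquad r_\delta:=\min\{n,d/\delta\}. \tag{11}$$

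Since $1\le d\le n\le m$, we have $1\le r_\delta\le n_\delta$.

**Algorithm SETUP**

**Start:** Given $A\succeq I$, the row bounds $m_i$, and $\delta\in(0,1/2]$.

1. Set $\mu=\delta/4$, and find the $\mu^2$-core $C$ of $A$.
2. Apply SELECT to $K=N_{CC}/\mu$, obtaining $S\subseteq C$ and $D$.
3. Let $Y$ be the $n\times|S|$ matrix which equals $N_{CS}$ in the rows of $C$ and is zero elsewhere. Set $W=N_{SS}+\mu D^{-1}$.
4. Store the nonzeros of $Y$ and the matrix $(W+Y^TY)^{-1}$.

The preconditioner and its inverse are

$$M:=I+YW^{-1}Y^T,\qquad M^{-1}=I-Y(W+Y^TY)^{-1}Y^T. \tag{12}$$

If $C$ or $S$ is empty, we take $M=I$.

**Theorem 3.2** *Let $A\succeq I$ and $\delta\in(0,1/2]$. Then:*

*(a) $(1-\delta)M\preceq A\preceq(1+\delta)M$;*

*(b) Algorithm SETUP reads $\mathcal O(n+n_\delta r_\delta)$ entries of $A$ and takes $\mathcal O(n+n_\delta r_\delta^{\omega-1})$ flops;*

*(c) a product of $M^{-1}$ with a vector takes $\mathcal O(n+\min\{m,n_\delta r_\delta\}+r_\delta^2)$ flops.*

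**Proof:** Let $T$ be the complement of $C$, and let $A_0$ be block diagonal with blocks $A_{CC}$ and $I$. If $x$ has parts $y$ on $C$ and $z$ on $T$, then

$$x^TAx=x^TA_0x+2y^TN_{CT}z+z^TN_{TT}z.$$

By Lemma 3.1, $0\le z^TN_{TT}z\le\mu^2\|z\|^2$. Since $N\succeq0$, it follows that

$$2|y^TN_{CT}z|\le2\mu\|z\|\sqrt{y^TN_{CC}y}\le\mu\big(y^TN_{CC}y+\|z\|^2\big)\le\mu\,x^TA_0x.$$

Hence $(1-\mu)A_0\preceq A\preceq(1+\mu+\mu^2)A_0$.

Multiplying (9) by $\mu$ gives $0\preceq N_{CC}-N_{CS}W^{-1}N_{SC}\preceq2\mu I$. As $M\succeq I$, this implies $M\preceq A_0\preceq(1+2\mu)M$. For $\mu\le1/8$ we have $(1+\mu+\mu^2)(1+2\mu)\le1+4\mu$, which proves (a).

Lemma 3.1 gives $|C|=\mathcal O(n_\delta)$. Eigenvalue interlacing and (2) give $\varphi(K)\le\min\{n,d/\mu\}=\mathcal O(r_\delta)$. By Theorem 2.4, step 2 stays within the bounds in (b), and $|S|=\mathcal O(r_\delta)$. Step 3 reads $|C||S|$ entries. In step 4, we split the rows of $N_{CS}$ into groups of $|S|$, which yields $Y^TY$ and the inverse in $\mathcal O(|C||S|^{\omega-1})$ flops. This proves (b).

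Finally, $Y$ has at most $\min\{m,|C||S|\}$ nonzeros, so (c) follows from (12). ∎

## 4 The Column-Preconditioned CG Algorithm

Subsection 4.1 states the main algorithm and its complexity. Subsection 4.2 gives a lower bound on the number of entries which any algorithm must read.

### 4.1 The Algorithm and Its Complexity

We use the standard PCG method, in which an iteration consists of one product with $A$, one product with $M^{-1}$ and $\mathcal O(n)$ further flops. Its iterates satisfy

$$\Phi_A(x_t)\le\max_\lambda P(\lambda)^2\;\Phi_A(x_0) \tag{13}$$

for every polynomial $P$ of degree at most $t$ with $P(0)=1$, where $\lambda$ ranges over the eigenvalues of $M^{-1}A$ (see e.g. [13]).

**Algorithm CPCG**

**Start:** Given $A\succeq I$, the row bounds $m_i$, vectors $b,x_0\in\mathbb R^n$, and constants $\delta\in(0,1/2]$ and $\epsilon\in(0,1)$.

1. Run SETUP with parameter $\delta$.
2. Perform $t=\lceil\log\epsilon^{-1}/(2\log\delta^{-1})\rceil$ PCG iterations from $x_0$ with the preconditioner (12), stopping early if the residual vanishes.

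**Theorem 4.1** *Let $A\succeq I$, $\delta\in(0,1/2]$ and $\epsilon\in(0,1)$. In the model of Subsection 1.1, the deterministic Algorithm CPCG produces an $\epsilon$-solution in at most*

$$\left\lceil\frac{\log\epsilon^{-1}}{2\log\delta^{-1}}\right\rceil$$

*iterations. With $n_\delta$ and $r_\delta$ given by (11), the total number of flops, including the setup, is*

$$\mathcal O\left(n_\delta r_\delta^{\omega-1}+(m+r_\delta^2)\left\lceil\frac{\log\epsilon^{-1}}{\log\delta^{-1}}\right\rceil\right).$$

**Proof:** By Theorem 3.2(a), the eigenvalues of $M^{-1}A$ lie in $[1-\delta,1+\delta]$. Taking $P(\lambda)=(1-\lambda)^t$ in (13) gives $\Phi_A(x_t)\le\delta^{2t}\Phi_A(x_0)\le\epsilon\Phi_A(x_0)$. The flop count follows from parts (b) and (c) of Theorem 3.2, since $n\le m$. ∎

The upper bounds announced in the introduction correspond to three choices of $\delta$.

**Corollary 4.2** *Let $A\succeq I$, $n\ge2$ and $\epsilon\in(0,1/4]$. Let $d$ be given by (1), and put $\Lambda:=\min\{n,\sqrt{md}\}\,d^{\omega-1}$.*

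*(a) With $\delta=1/2$, Algorithm CPCG takes $\mathcal O(\log\epsilon^{-1})$ iterations and $\mathcal O(\Lambda+(m+d^2)\log\epsilon^{-1})$ flops. Moreover, $\Lambda\le m+d^{2\omega-1}$.*

*(b) Fix $\gamma>0$ and suppose that $\Lambda\le m^{1-\gamma}$. With $\delta=\min\{1/2,m^{-\gamma/4}\}$, Algorithm CPCG takes $\mathcal O(1+\log\epsilon^{-1}/\log m)$ iterations and*

$$\mathcal O\left(m\Big(1+\frac{\log\epsilon^{-1}}{\log m}\Big)\right)$$

*flops, with constants depending only on $\gamma$ and $\omega$.*

*(c) With $\delta=\sqrt\epsilon$, the point $M^{-1}b$ is an $\epsilon$-solution for $x_0=0$. It is computed from $\mathcal O(n\min\{n,d/\sqrt\epsilon\})$ entries of $A$ in $\mathcal O(n+\epsilon^{-\omega/2}\Lambda)$ flops.*

**Proof:** By (11), every $\delta\in(0,1/2]$ satisfies

$$r_\delta^2\le n_\delta r_\delta\le n_\delta r_\delta^{\omega-1}\le\delta^{-\omega}\Lambda. \tag{14}$$

Statement (a) follows from Theorem 4.1, (14), the bound $r_{1/2}\le2d$, and the inequality $\sqrt m\,d^{\omega-1/2}\le m+d^{2\omega-1}$.

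In (b), the right side of (14) is at most $8m^{1-\gamma/4}$, while $\log\delta^{-1}\ge(\gamma/4)\log m$. Theorem 4.1 gives the claim.

In (c), the error is $M^{-1}b-x_*=(M^{-1}A-I)x_*$. The operator $M^{-1}A-I$ is self-adjoint in the inner product defined by $A$, and its eigenvalues lie in $[-\delta,\delta]$. Hence $\Phi_A(M^{-1}b)\le\delta^2\Phi_A(0)$. No product with $A$ is needed, so the costs follow from Theorem 3.2 and (14). ∎

The hypothesis of (b) holds for some $\gamma>0$ when $\log\det A\le m^c$ with a fixed $c\in(0,1/(2\omega-1))$. When $m=n^2$, it also holds if $\log\det A\le n^c$ with a fixed $c\in(0,1/(\omega-1))$.

Statement (b) remains true if $A$ is stored as sorted lists of nonzeros, without unit-cost access to entries. The diagonal is then found in one pass. The other $\mathcal O(m^{1-\gamma/4})$ reads of the setup are done by binary search.

For comparison, a step of the algorithm in [14] costs $\mathcal O(n^2)$ flops with an explicit preconditioner, which gives the total $\mathcal O(n^2(\log\det A+\sqrt n\log\epsilon^{-1}))$. The bound in (a) is always $\mathcal O(nd^{\omega-1}+n^2\log\epsilon^{-1})$, and $nd^{\omega-1}\le n^2d$. It is therefore never worse than that total, up to a constant factor.

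### 4.2 A Lower Bound on the Number of Entries

The next result shows that the entry count in Corollary 4.2(c) cannot be improved for dense matrices. It is essentially the lower bound of [11], whose idea of hiding a partition in the matrix we follow. We include a proof for our error measure and our class of matrices.

**Proposition 4.3** *Let $n\ge4$, $L\ge1$ and $0<\epsilon\le10^{-8}$, and let all row bounds be $m_i=n$. Suppose that a randomized algorithm reads at most $Q$ entries of $A$. Suppose also that, for every $b$ and every $A\succeq I$ with $\log\det A\le L$, it returns an $\epsilon$-solution for $x_0=0$ with probability at least $2/3$. Then*

$$Q=\Omega\big(n\min\{n,L/\sqrt\epsilon\}\big).$$

**Proof:** Put $\tau=20\sqrt\epsilon\le0.002$. Let $J\ge2$ be the largest even integer not exceeding $\min\{n/2,L/(2\tau)\}$. Set $g=\lfloor n/(2J)\rfloor$, $h=Jg\in[n/4,n/2]$ and $\theta=\tau/g$.

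Take $J$ labels, and give half of them the sign $+1$ and the rest the sign $-1$. Assign each label to $g$ fixed *known* indices. Give $h$ further *hidden* indices independent, uniformly random labels. Any remaining indices have no label.

Let $N_{ij}=\theta$ if $i$ and $j$ carry the same label, including the case $i=j$, and let $N_{ij}=0$ otherwise. Then $A=I+N\succeq I$ and $\log\det A\le\operatorname{tr}N=2J\tau\le L$. Let $b_i$ be the sign of the label of $i$ if $i$ is known, and let $b_i=0$ otherwise.

Suppose that a hidden index $i$ has a label of sign $\sigma_i$, carried by $k_i$ indices in all. Inverting the corresponding block gives

$$(x_*)_i=-\frac{\tau\sigma_i}{1+\theta k_i}.$$

Call $i$ *crowded* if $\theta k_i>1$. Since $\mathbb Ek_i\le3g$, this has probability at most $3\tau\le0.006$. Call $i$ *correct* if the output $x$ satisfies $x_i(x_*)_i>0$, and let $Z$ be the number of correct hidden indices.

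We first bound $\mathbb EZ$ from below. If $x$ is an $\epsilon$-solution, then $\|x-x_*\|^2\le\epsilon\,b^TA^{-1}b\le\epsilon h$. A hidden index which is neither correct nor crowded contributes at least $\tau^2/4=100\epsilon$ to the left side. There are thus at most $h/100$ such indices, and

$$\mathbb EZ\ge\tfrac23\cdot0.99h-0.006h\ge0.65h. \tag{15}$$

For an upper bound, fix a hidden index $i$. Let $Q_i$ be the number of off-diagonal reads in row or column $i$. Condition on the other labels and on the random choices of the algorithm. Consider the *reference run* on the matrix in which $i$ has a new label of its own. This matrix is also an admissible input, and the run does not depend on the true label of $i$.

The first $\lfloor J/16\rfloor$ off-diagonal reads of the reference run in row or column $i$ compare $i$ with at most $J/16$ labels. The true label is among them with probability at most $1/16$. If it is not among them and $Q_i\le J/16$, the actual run coincides with the reference run. The output of the reference run has the correct sign at $i$ for at most half of the labels. Therefore

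$$\Pr(i\text{ is correct})\le\tfrac1{16}+\tfrac12+\Pr(Q_i>J/16).$$

Since $\sum_iQ_i\le2Q$, summation over $i$ gives $\mathbb EZ\le9h/16+32Q/J$. With (15), this yields $Q\ge hJ/400\ge nJ/1600$. The claim follows because $J\ge\frac12\min\{n/2,L/(2\tau)\}$. ∎

Placing this instance, with $L=1$, in a block of order $\lfloor\sqrt m\rfloor$ and padding with the identity shows that $\Omega(m)$ reads can be necessary when $\epsilon\le\min\{10^{-8},1/m\}$. For such inverse polynomial accuracies, the linear cost in Corollary 4.2(b) is thus optimal in the worst case.

## 5 Concluding Remarks

The construction can also be used when $A\succ0$ and no lower bound on the spectrum is known. For any $\nu>0$, apply SETUP with $\delta=1/2$ to $I+A/\nu$. The costs are those of Theorem 3.2 with $d$ replaced by $\max\{1,\operatorname{tr}A(A+\nu I)^{-1}\}$. By Theorem 3.2(a), the ratio of the extreme eigenvalues of $M^{-1}A$ is at most $3(1+\nu/\lambda_{\min}(A))$. Hence PCG takes $\mathcal O(\sqrt{1+\nu/\lambda_{\min}(A)}\,\log\epsilon^{-1})$ iterations.

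Like the analysis in [14], ours assumes exact arithmetic, and we make no claim about rounding errors. The constants in SELECT are large and have not been optimized. The method needs the entries of $A$, so it does not apply when only products with $A$ are available. Finally, the setup bound $\mathcal O(m+d^{2\omega-1})$ has a larger exponent than the randomized term $d^\omega$ of [9]. We do not know whether a deterministic algorithm can attain that exponent.
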